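# Limits of joint decreasing directions in smooth multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most direct algorithms for smooth multiobjective optimization move along directions in which all $m$ objectives decrease. We study what the best choice of these directions can achieve. Consider nonconvex problems in $n\ge3$ variables whose objectives are bounded below and have Lipschitz derivatives up to any fixed order. We prove that reaching stationarity measure $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ steps in the worst case, as for steepest descent, even if the steps are chosen with complete knowledge of the problem. This holds for $m\ge2$ when no objective may increase, and for $m\ge6$ with arbitrary positive stepsizes. For one objective with a Lipschitz Hessian, $O(\varepsilon^{-3/2})$ steps are known to suffice.

Near a nondegenerate unconstrained solution we determine the infimum of the linear convergence factors attainable under the Armijo rule. It is positive for some pairs of quadratics in two variables, which excludes superlinear convergence there. It drops to zero when sign constraints are active with positive multipliers. For convex problems on polytopes, a centroid rule with exact line search needs only $O(n\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$.

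**MSC:** 90C29, 90C60, 65K05

**Keywords:** Multiple objective programming, Joint decreasing direction, Iteration complexity, Lower bounds, Maratos effect

## 1. Introduction

In a multiobjective optimization problem (MOP), functions $F_1,\dots,F_m$ have to be minimized simultaneously. A feasible point is Pareto efficient if no objective can be improved without worsening another one, and weakly Pareto efficient if the objectives cannot all be improved at once.

The usual alternative to scalarization is a line search along a *joint decreasing direction*, in which every objective has a negative derivative. Examples are the steepest descent method of Fliege and Svaiter (2000), the Newton methods of Fliege et al. (2009) and Gonçalves et al. (2022), the conjugate gradient methods of Lucambio Pérez and Prudente (2018), the Barzilai–Borwein method of Chen et al. (2023) and the BFGS method of Prudente and Souza (2024).

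Grad et al. (2026), building on Illés and Lovics (2018), isolate the common structure of such methods. Their generic scheme accepts *any* joint decreasing direction, and they find one by solving a degenerate linear programming problem. They leave the complexity and the acceleration of the scheme for future research. The freedom in their scheme leads to a question about the whole family of methods: how fast is the best possible selection of directions?

Without convexity, steepest descent reaches stationarity measure $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, see Fliege et al. (2019). Lapucci (2024) obtains the same order for a wide class of directions. The superlinear convergence theorems of Fliege et al. (2009) and Prudente and Souza (2024) assume that every objective has a positive definite Hessian, and the one of Chen and Yang (2026) assumes that unit steps are eventually accepted. With one objective, better directions give $O(\varepsilon^{-3/2})$ iterations when the Hessian is Lipschitz, and fast local convergence under the second-order sufficient condition, see Nesterov and Polyak (2006) and Royer and Wright (2018). We show that neither improvement extends to joint decreasing directions.

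1. **Global complexity** (Theorem 4.4, the main result). For nonconvex problems in $n\ge3$ variables, with objectives bounded below and Lipschitz derivatives up to any fixed order, the best selection needs $\Theta(\varepsilon^{-2})$ steps in the worst case. This holds for $m\ge2$ if the objective values may not increase, and for $m\ge6$ with arbitrary positive stepsizes.
2. **Local rate** (Theorems 5.2 and 6.1). Near a nondegenerate unconstrained solution, the infimum of the linear factors attainable with Armijo parameter $\beta$ is $\max\{0,1-2(1-\beta)/\gamma\}$, where $\gamma\ge1$ is an explicit ratio of curvatures. With active sign constraints that have positive multipliers, the infimum is zero.
3. **Convex problems** (Theorem 7.1). On a polytope, a centroid rule with exact line search reaches relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations. With Armijo steps and Lipschitz gradients, the count is polynomial in $n$, $m$ and the logarithms of $1/\varepsilon$ and of the problem constants.

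Earlier lower bounds are of a different kind. Cartis et al. (2010) construct slow examples for particular scalar methods. Carmon et al. (2020) prove information-based bounds in high dimension, and Sampaio (2025) transfers their first-order bound to MOPs. That bound of order $\varepsilon^{-2}$ does not apply to methods that exploit Lipschitz Hessians. Our bounds are geometric. They hold in three variables, for methods that know the whole problem.

The multiobjective regularization methods of Calderón et al. (2022) and Gonçalves et al. (2025) do achieve $O(\varepsilon^{-3/2})$. Our result therefore shows that such methods must sometimes step outside the cone of joint decreasing directions. The local obstruction is related to the effect found by Maratos (1978), which feasible direction methods avoid by searching along arcs, see Panier and Tits (1987). What is new here is its exact size, optimized over all directions and stepsizes.

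Section 2 collects the basic notions, and Section 3 describes the methods covered. Sections 4 and 5 treat the global and local behavior for unconstrained MOPs. Sign constraints are considered in Section 6 and linearly constrained convex MOPs in Section 7. Section 8 gives two examples, and Section 9 concludes.

The following notation is used. For vectors, $\leqq$ and $<$ are understood componentwise, $\mathbf e$ is the all-one vector and $S_m=\{\lambda\in\mathbb R^m:\lambda\geqq0,\ \mathbf e^T\lambda=1\}$. The Euclidean norm and the induced operator norms are written $\|\cdot\|$. The Jacobian of $F$ is $JF$, the derivative of $F_j$ of order $\ell$ is $D^\ell F_j$, and $t_+=\max\{t,0\}$. The symbol $\log$ denotes the natural logarithm.

## 2. Basic results in multiobjective optimization

Let $\mathcal F\subseteq\mathbb R^n$ be a polyhedron, possibly $\mathbb R^n$, and let $F=(F_1,\dots,F_m)^T$ be continuously differentiable on a neighborhood of $\mathcal F$. We consider
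$$\operatorname{Min}\ F(x),\qquad x\in\mathcal F. \tag{MOP}$$

**Definition 2.1.** A vector $v$ is a *feasible joint decreasing direction* at $x\in\mathcal F$ if $JF(x)v<0$ and $x+tv\in\mathcal F$ for small $t>0$. The point $x$ is *substationary* if some $\lambda\in S_m$ satisfies $\lambda^TJF(x)(y-x)\ge0$ for all $y\in\mathcal F$.

By the Farkas Lemma, a point is substationary exactly when it has no feasible joint decreasing direction. For convex $F$ this is equivalent to weak Pareto efficiency. When $\mathcal F=\mathbb R^n$, Illés and Lovics (2018) test it by solving
$$\max\{q_0:\ JF(x)q+q_0\mathbf e\leqq0,\ 0\le q_0\le1\}. \tag{LP}$$
The optimal value is $0$ at substationary points and $1$ elsewhere. Every joint decreasing direction has a positive multiple $q$ for which $(q,1)$ is optimal.

For unconstrained problems we use the standard stationarity measure
$$\mu(x)=\min_{\lambda\in S_m}\|JF(x)^T\lambda\|,$$
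which is the length of the steepest descent direction. By the Cauchy–Schwarz inequality, for $v\neq0$,
$$JF(x)v\leqq-c\,\mathbf e\quad\Longrightarrow\quad\mu(x)\ge c/\|v\|. \tag{1}$$

## 3. Generic scheme and descent sequences

We write the scheme of Grad et al. (2026) with the direction scaled so that the unit step is feasible.

**Algorithm 3.1** (Generic scheme).

- **[Step 1]** Choose $x^0\in\mathcal F$ and $\beta\in(0,1)$, and set $k=0$.
- **[Step 2]** If $x^k$ is substationary, STOP. Otherwise pick $v^k$ with $JF(x^k)v^k<0$ and $x^k+v^k\in\mathcal F$.
- **[Step 3]** Let $t_k$ be the first $t\in\{1,\frac12,\frac14,\dots\}$ with $F(x^k+tv^k)\leqq F(x^k)+\beta tJF(x^k)v^k$.
- **[Step 4]** Set $x^{k+1}=x^k+t_kv^k$, increase $k$ and return to Step 2.

Our lower bounds cover larger classes, defined by properties of the iterates alone.

**Definition 3.1.** A sequence $\{x^k\}\subseteq\mathcal F$ with steps $d^k=x^{k+1}-x^k$ is a *descent sequence* if
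$$JF(x^k)d^k\leqq0\qquad\text{for all }k. \tag{2}$$
For $\beta\in[0,1)$, it is a *$\beta$-descent sequence* if, in addition,
$$F(x^{k+1})\leqq F(x^k)+\beta JF(x^k)d^k\qquad\text{for all }k. \tag{3}$$
A $0$-descent sequence is called *monotone*. A finite run is continued by repeating its last point.

Every $\beta$-descent sequence is monotone. A general descent sequence need not be, since (2) restricts only the directions.

**Remark 1.** Every method that takes positive steps along joint decreasing directions produces a descent sequence. This includes methods with nonmonotone line searches or with no line search. With an Armijo or Wolfe rule imposed on all objectives, the sequence is monotone. Conversely, if $\beta>0$, a $\beta$-descent sequence with strict inequalities in (2) is a run of Algorithm 3.1 with $v^k=d^k$ and $t_k=1$. Definition 3.1 places no limit on memory, randomization, derivative information or computing time.

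## 4. Complexity for unconstrained multiobjective optimization problems

We write the points of $\mathbb R^3$ as $x=(\zeta,w)\in\mathbb C\times\mathbb R$. All problems constructed in this section are infinitely differentiable and satisfy
$$F_j(x^0)-\inf F_j\le C_0,\qquad \sup_{x\in\mathbb R^3}\|D^\ell F_j(x)\|\le C_\ell\quad(\ell\ge1), \tag{4}$$
for every $j$, with absolute constants $C_0,C_1,\dots$. In particular, these constants do not depend on the parameter $\delta$ below.

Both constructions make the iterates follow a helix of length of order $1/\delta$. Its curvature limits the average advance of a straight step to order $\delta$.

### 4.1. Two objectives and monotone steps

Fix a smooth nondecreasing function $T_0$ with $T_0(r)=r$ for $r\le5$ that is constant for $r\ge6$. Put $T(\zeta)=T_0(|\zeta|)\zeta/|\zeta|$ and $T(0)=0$. Let $E:\mathbb R\to[0,\infty)$ be smooth, with
$$E(0)\le1,\qquad E(w)>E(0)\ \text{ for }w<0,\qquad |E'|\le1,\qquad E''\le\tfrac18. \tag{5}$$
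With $\xi=T(\zeta)e^{-iw}$ and $\xi_0=3+2i$, define
$$F_1(x)=E(w)+|\xi-\xi_0|^2,\qquad F_2(x)=E(w)-|\xi-1|^2,\qquad x^0=(\xi_0,0). \tag{6}$$

**Lemma 4.1.** *Every monotone descent sequence $x^k=(\zeta_k,w_k)$ for (6) that starts at $x^0$ satisfies*
$$0\le w_k\le15\sqrt k\qquad\text{and}\qquad\mu(x^k)\ge|E'(w_k)|/5.$$

**Proof.** All iterates lie in $\Omega=\{x:F_1(x)\le E(0)\}$. On $\Omega$ we have $w\ge0$, $0\le E(w)\le1$ and $|\xi-\xi_0|\le1$. Hence $|\xi|\le\sqrt{13}+1<5$, so $T(\zeta)=\zeta$ near $\Omega$. Moreover, $\operatorname{Re}\xi\ge2$ and $\operatorname{Im}\xi\ge1$ on $\Omega$.

Along $v=(i\zeta,1)$ the derivative of $\xi$ vanishes, so both objectives have derivative $E'(w)$. Since $\|v\|<5$ on $\Omega$, applying (1) to $v$ or $-v$ gives the bound on $\mu$.

Near $\Omega$, let $\Phi=|\xi-1|^2=|\zeta|^2-2\operatorname{Re}\xi+1$. Since $|\xi_0-1|=2\sqrt2$, the function $\Phi$ varies by at most $8\sqrt2<12$ on $\Omega$. Thus $F_2$ varies by at most $13$ there.

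Consider a step $d=(ze^{iw},h)$ of the sequence, taken from $x=(\zeta,w)$, with $h\ge0$. At $x+d$ the value of $\xi$ is $(\xi+z)e^{-ih}$, while the derivative of $\xi$ at $x$ along $d$ is $z-ih\xi$. The remainder $R=\Phi(x+d)-\Phi(x)-\nabla\Phi(x)^Td$ therefore equals
$$R=|z|^2-2\operatorname{Re}\big(z(e^{-ih}-1)\big)+2(1-\cos h)\operatorname{Re}\xi+2(h-\sin h)\operatorname{Im}\xi.$$
The first two terms sum to at least $-|e^{-ih}-1|^2=-2(1-\cos h)$. Consequently,
$$R\ge2(1-\cos h)+2(h-\sin h). \tag{7}$$

Condition (2) for $F_2$ gives $-\nabla\Phi(x)^Td\le-E'(w)h\le h$, so $R\le12+h$. By (7) we also have $R\ge2(h-1)$, and hence $h\le14$. For $h\le\pi$, (7) gives $R\ge4h^2/\pi^2$. For $\pi\le h\le14$, we have $2(h-1)\ge h^2/8$. In both cases $R\ge h^2/8$.

Using (2) again, together with $E''\le1/8$, we obtain
$$F_2(x+d)-F_2(x)\le\nabla F_2(x)^Td+\frac{h^2}{16}-R\le-\frac{h^2}{16}.$$
Steps with $h<0$ do not increase $F_2$, because the sequence is monotone. It follows that $\sum_k(w_{k+1}-w_k)_+^2\le16\cdot13=208$. The Cauchy–Schwarz inequality yields $w_k\le\sqrt{208k}\le15\sqrt k$. □

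**Theorem 4.2.** *Let $n=3$ and $m=2$.*

*(a) For each $\delta\in(0,1/3]$ there are $F$ and $x^0$ satisfying (4), with $\{x:F(x)\leqq F(x^0)\}$ compact, such that every monotone descent sequence from $x^0$ has*
$$\mu(x^k)\ge\delta/10\qquad\text{for all }k\le\delta^{-2}/225.$$

*(b) There are a single pair $F$, $x^0$ satisfying (4) and a constant $c>0$ such that every monotone descent sequence from $x^0$ has*
$$\mu(x^k)\ge\frac{c}{\sqrt k\,\log^2k}\qquad\text{for all }k\ge2.$$

**Proof.** For (a), take $E(w)=\sqrt{1+(\delta w-\sqrt3)^2}-1$ in (6). This function satisfies (5) and is coercive, and its derivatives are bounded independently of $\delta$. The function $\xi$ is bounded together with all its derivatives, so (4) holds. Since $|E'|\ge\delta/2$ on $[0,1/\delta]$, Lemma 4.1 gives the claim.

For (b), extend $1/\log(e+w)$ from $[0,\infty)$ to a smooth strictly decreasing function on $\mathbb R$ with bounded derivatives. Let $E$ be a positive multiple of it that is small enough for (5). For $w\ge0$, $|E'(w)|$ is a constant multiple of $(e+w)^{-1}\log^{-2}(e+w)$, and Lemma 4.1 applies again. □

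### 4.2. Six objectives and arbitrary stepsizes

We now drop every condition on the objective values. Steps may then be arbitrarily long, so the directions have to be controlled far from the starting point as well.

**Theorem 4.3.** *Let $n=3$ and $m=6$. For each $\delta\in(0,1/3]$ there are $F$ and $x^0$ satisfying (4) such that every descent sequence from $x^0$ has*
$$\mu(x^k)\ge\delta/18\qquad\text{for all }k\le\tfrac34\delta^{-2}.$$

**Proof.** *Construction.* Write $\zeta=re^{i\theta}$. Fix three smooth functions, independent of $\delta$, with the following properties:

- $\chi$ is $2\pi$-periodic, $|\chi|\le1$, and $\chi'\le-1/2$ on $[0,\pi]$;
- $b(0)=0$, $0\le b'\le1$, $b'=1$ on $[0,5]$, and $b'=0$ on $[6,\infty)$;
- $a=0$ on $[0,6]$, $0\le a'\le1$, and $a'=1$ on $[7,\infty)$.

Then $0\le a(r)\le r$, and $a(r)\ge r/2$ for $r\ge14$. For every real $\varphi$,
$$\min\{\chi'(\varphi),\chi'(\varphi+\pi)\}\le-1/2. \tag{8}$$
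Put $g(r)=b(r)+\delta r$ and $\psi(r)=b(r)+\delta\log r$, and introduce the phases
$$\varphi_1=\theta-w,\qquad\varphi_2=\psi(r)+\delta w,\qquad\varphi_3=24(\theta+\log r).$$
For $\nu\in\{0,1\}$ define
$$F_{l,\nu}=g(r)+112\,\chi(\varphi_l+\nu\pi)\quad(l=1,2),\qquad F_{3,\nu}=g(r)+\tfrac\delta2\,a(r)\chi(\varphi_3+\nu\pi).$$
These six functions are well defined for $r>0$. We multiply them by a fixed smooth function of $r$ with values in $[0,1]$, equal to $0$ for $r\le1/2$ and to $1$ for $r\ge1$. Let $x^0=(2,0)\in\mathbb C\times\mathbb R$.

All objectives are at least $-112$, and their values at $x^0$ are at most $115$. For $r\ge1/2$ and $\ell\ge1$, the derivatives of order $\ell$ of $\theta$ and $\log r$ are $O(r^{-\ell})$, and those of $r$ are $O(r^{1-\ell})$. This proves (4).

*The measure is at least $\delta/18$ wherever $r\ge1$.* A dot denotes the derivative along a direction $v$. For $r\ge1$ we have
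$$\delta/r\le\psi'\le g'\le r\psi'.$$
Choose $v$ with $\dot\theta=\dot w=1$ and $\dot r=-\delta/\psi'$. Then $\dot\varphi_1=\dot\varphi_2=0$. For $r\ge6$ we also have $\dot r=-r$ and $\dot\varphi_3=0$, while $a=0$ for $r\le6$. Since $\delta\le g'$, every objective has derivative at most $-g'|\dot r|/2$ along $v$.

Also $\|v\|\le\sqrt{1+2r^2}$. If $r\le6$, then $g'|\dot r|\ge\delta$ and $\|v\|\le9$. If $r\ge6$, then $g'|\dot r|=\delta r$ and $\|v\|\le2r$. In both cases (1) gives $\mu\ge\delta/18$.

*Every inward direction must also rotate.* Let $r\ge1$, and let $v$ be any direction with $JF(x)v\leqq0$ and $\dot r<0$. We claim that
$$r\dot\theta\ge\frac{|\dot r|}2,\qquad\text{and}\qquad r\dot\theta\ge\frac{r|\dot r|}{2\delta}\ \text{ if }r\le5. \tag{9}$$

Suppose first that $r\le14$, and let $l\in\{1,2\}$. If $\dot\varphi_l<0$, then by (8) one of $F_{l,0},F_{l,1}$ has derivative at least $-g'|\dot r|+56|\dot\varphi_l|$. This number must be nonpositive, and $g'\le14\psi'$. Hence, whatever the sign of $\dot\varphi_l$,
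$$\dot\varphi_l\ge-\tfrac14\psi'|\dot r|.$$
For $l=2$ this says $\delta\dot w\ge\frac34\psi'|\dot r|$. For $l=1$ it then gives
$$\dot\theta\ge\Big(\frac3{4\delta}-\frac14\Big)\psi'|\dot r|\ge\frac{\psi'|\dot r|}{2\delta}.$$
Since $r\psi'\ge\delta$, and $\psi'\ge1$ for $r\le5$, (9) follows.

Suppose now that $r\ge14$, so that $g'=\delta$. If $\dot\varphi_3<0$, then one of $F_{3,0},F_{3,1}$ has derivative at least $-\frac32\delta|\dot r|+\frac18\delta r|\dot\varphi_3|$. Thus $\dot\varphi_3\ge-12|\dot r|/r$, whatever its sign. This is the first inequality in (9).

*Counting the steps.* Consider a step of a descent sequence from radius $r\ge1$ to radius $\tilde r$. If $\dot r\ge0$, then $\tilde r\ge r$, because $r$ is a convex function of $x$. Otherwise, $\tilde r$ is at least the distance from the origin to the line of the step, projected to the $\zeta$-plane:
$$\tilde r^2\ge\frac{r^2}{1+\dot r^2/(r\dot\theta)^2}.$$
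By (9), the right-hand side is at least $r^2/5\ge5$ when $r\ge5$. When $r\le5$, it is at least $r^2/(1+4\delta^2/r^2)\ge r^2-4\delta^2$. Induction now gives $r_k^2\ge4-4k\delta^2\ge1$ for all $k\le\frac34\delta^{-2}$. At these iterates $\mu\ge\delta/18$. □

### 4.3. The optimal complexity

Fix an integer $p\ge1$ and positive numbers $\Delta,L_1,\dots,L_p$. Let $\mathcal C$ be the class of pairs $(F,x^0)$, with $F\in C^p(\mathbb R^n,\mathbb R^m)$, such that for all $j$ we have $F_j(x^0)-\inf F_j\le\Delta$ and $D^\ell F_j$ is $L_\ell$-Lipschitz for $\ell=1,\dots,p$. Define
$$N(\varepsilon)=\sup_{(F,x^0)\in\mathcal C}\ \min\{k:\ \mu(x^k)\le\varepsilon\text{ for some descent sequence from }x^0\}.$$
Define $N_{\rm mon}(\varepsilon)$ in the same way with monotone descent sequences. The sequence is chosen after the problem is known.

**Theorem 4.4.** *Let $n\ge3$. There are $c,\varepsilon_0>0$, depending only on $p,\Delta,L_1,\dots,L_p$, such that for $0<\varepsilon\le\varepsilon_0$,*
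$$c\,\varepsilon^{-2}\le N_{\rm mon}(\varepsilon)\le2L_1\Delta\,\varepsilon^{-2}\qquad\text{if }m\ge2,$$
$$c\,\varepsilon^{-2}\le N(\varepsilon)\le2L_1\Delta\,\varepsilon^{-2}\qquad\text{if }m\ge6.$$

**Proof.** The upper bound is the usual one for steepest descent. Let $v$ be the element of least norm in the convex hull of the gradients at $x$. Then $\nabla F_j(x)^Tv\ge\|v\|^2=\mu(x)^2$ for all $j$. The step $-v/L_1$ therefore satisfies (2) and lowers every objective by at least $\mu(x)^2/(2L_1)$.

For the lower bounds, multiply the problems of Theorems 4.2(a) and 4.3 by
$$\alpha=\min\{\Delta/C_0,\ L_1/C_2,\ \dots,\ L_p/C_{p+1}\}$$
and take $\delta=20\varepsilon/\alpha$, with $\varepsilon_0=\alpha/60$. The scaled problems satisfy the conditions defining $\mathcal C$, and $\mu(x^k)>\varepsilon$ for $k\le\delta^{-2}/225$. Repeating objectives and adding unused variables gives all larger $m$ and $n$. □

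**Remark 2.** For $m=1$ and $p\ge2$, both quantities are $O(\varepsilon^{-3/2})$, because the cubic regularization steps of Nesterov and Polyak (2006) form a monotone descent sequence. For $m\ge2$, the method of Calderón et al. (2022), which is not subject to (2), needs $O(\varepsilon^{-(p+1)/p})$ iterations. For large $p$, requirement (2) thus nearly squares the worst-case number of steps.

## 5. Best local rate for unconstrained multiobjective optimization problems

Let $F$ be twice continuously differentiable near $x^*$, and let $m\le n$. Put $H_j=\nabla^2F_j(x^*)$ and $K=\ker JF(x^*)$.

**Definition 5.1.** The point $x^*$ is *nondegenerate* if $JF(x^*)$ has rank $m-1$, some $\lambda\in S_m$ with $\lambda>0$ satisfies $\lambda^TJF(x^*)=0$, and $H=\sum_j\lambda_jH_j$ is positive definite on $K$.

This is the classical second-order sufficient condition for local Pareto efficiency, see Wan (1975). On $K$ we use the inner product $\langle h,h'\rangle=h^THh'$ and its norm $|h|$. Define
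$$\Gamma(h)=\sum_{j=1}^m\lambda_j\,(h^TH_jh)_+,\qquad\gamma=\min_{h\in K,\ |h|=1}\Gamma(h),\qquad\rho=\Big(1-\frac{2(1-\beta)}\gamma\Big)_+. \tag{10}$$
Since $\Gamma(h)\ge|h|^2$, we have $\gamma\ge1$. Equality holds for convex $F$ and for $m=1$.

**Lemma 5.1.** *Near a nondegenerate point $x^*$ there are continuously differentiable maps $\lambda(x)\in S_m$ and $s(x)\in K$, with $\lambda(x^*)=\lambda$ and $s(x^*)=0$, that have the following properties.*

*(i) For $h\in K$ and $z\in K^\perp$, we have $\lambda(x)^TJF(x)(h+z)=\langle s(x),h\rangle$.*

*(ii) The point $x$ is substationary if and only if $s(x)=0$. Moreover, $Ds(x^*)h=h$ for $h\in K$.*

*(iii) If $h\in K$ and $p\in\mathbb R^m$ satisfy $\lambda(x)^Tp=-\langle s(x),h\rangle$, then $JF(x)(h+z)=-p$ for some $z\in K^\perp$ with $\|z\|=O(\|p\|+\|x-x^*\|\,|h|)$.*

**Proof.** Here $K^\perp$ is the Euclidean complement, of dimension $m-1$. The conditions $\mathbf e^T\nu=1$ and $JF(x)^T\nu\in K$ form a square linear system for $\nu$. At $x^*$ we have $JF(x^*)^T\nu\in K^\perp$ for every $\nu$. A solution of the homogeneous system at $x^*$ is therefore a multiple of $\lambda$ with zero sum, so it vanishes.

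Near $x^*$ the system thus has a unique solution $\lambda(x)$, which is positive and continuously differentiable. Identity (i) defines $s(x)$, and uniqueness gives the first part of (ii). For the second part, differentiate (i) with $z=0$ at $x^*$ in a direction $h'\in K$. Since $JF(x^*)h=0$, the result is $\langle Ds(x^*)h',h\rangle=h^THh'$.

Finally, near $x^*$ the restriction of $JF(x)$ to $K^\perp$ is injective, with uniformly bounded inverse. By (i) and a dimension count, its range is $\lambda(x)^\perp$. The vector $-p-JF(x)h$ lies in this range, which proves (iii). □

**Theorem 5.2.** *Let $x^*$ be nondegenerate and $\beta\in[0,1)$.*

*(a) Every $\beta$-descent sequence that converges to $x^*$ and contains no substationary point satisfies*
$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\rho.$$
*If $\rho>0$, then in some neighborhood of $x^*$ no step satisfying (2) and (3) leads from a point that is not substationary to one that is.*

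*(b) Let $\eta>0$. From every point sufficiently close to $x^*$ that is not substationary, there is a $\beta$-descent sequence, with strict inequalities in (2), that converges to a substationary point $\bar x$ with $\|\bar x-x^*\|\le\eta$ and*
$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le\rho+\eta.$$

**Proof.** All $o(\cdot)$ terms are uniform as the points involved tend to $x^*$.

(a) Let a step $d=h+z$ from $x$ satisfy (2) and (3), where $h\in K$ and $z\in K^\perp$. Put $p=-JF(x)d\geqq0$. By Lemma 5.1(i),
$$\lambda(x)^Tp=-\langle s(x),h\rangle=o(\|d\|).$$
The weights are bounded away from zero, so $p=o(\|d\|)$. Then $JF(x^*)z=-p+o(\|d\|)=o(\|d\|)$, and hence $d=h+o(|h|)$.

Taylor's formula and (3) give $(1-\beta)p_j\ge\frac12h^TH_jh-o(|h|^2)$. Since $p_j\ge0$, we may replace $h^TH_jh$ by its positive part. Summing with the weights $\lambda_j(x)$ yields
$$-(1-\beta)\langle s(x),h\rangle\ge\tfrac12\Gamma(h)-o(|h|^2)\ge\big(\tfrac\gamma2-o(1)\big)|h|^2.$$
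Thus $|h|\le(2(1-\beta)/\gamma+o(1))|s(x)|$. By Lemma 5.1(ii), $s(x+d)=s(x)+h+o(|h|)$, so
$$|s(x+d)|\ge\Big(1-\frac{2(1-\beta)}\gamma-o(1)\Big)|s(x)|.$$
Together with $|s(x)|=O(\|x-x^*\|)$, this proves both assertions.

(b) Call $(s,h)\in K\times K$ *admissible* if
$$-(1-\beta)\langle s,h\rangle>\tfrac12\Gamma(h).$$

*Realizing admissible pairs.* Let $r=|s(x)|>0$, and let $(s(x)/r,h/r)$ lie in a fixed compact set of admissible pairs. Set
$$p_j=\frac{\frac12(h^TH_jh)_++\sigma}{1-\beta}\qquad(j=1,\dots,m), \tag{11}$$
where $\sigma$ is determined by $\lambda(x)^Tp=-\langle s(x),h\rangle$. For $x$ near $x^*$, the ratio $\sigma/r^2$ lies between two positive constants. Lemma 5.1(iii) gives $d=h+o(r)$ with $JF(x)d=-p<0$. Furthermore,
$$F_j(x+d)-F_j(x)-\beta\nabla F_j(x)^Td=-(1-\beta)p_j+\tfrac12h^TH_jh+o(r^2)\le-\sigma+o(r^2)<0. \tag{12}$$
So $d$ satisfies (2) and (3) strictly, $\|d\|=O(r)$, and $s(x+d)=s(x)+h+o(r)$.

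*Two types of steps.* Choose $\bar h\in K$ with $|\bar h|=1$ and $\Gamma(\bar h)=\gamma$, and choose $\rho'$ with $\rho<\rho'<\min\{1,\rho+\eta\}$. Angles refer to $\langle\cdot,\cdot\rangle$.

The pair $(\bar h,(\rho'-1)\bar h)$ is admissible. Hence there is $\alpha\in(0,\pi/2)$ such that $(s,\rho'\bar h-s)$ is admissible for all unit vectors $s$ with $\angle(s,\bar h)\le\alpha$. We call these pairs *contracting*.

For a unit vector $s$ with $\alpha\le\angle(s,\bar h)\le\pi/2$, let $s'$ be the unit vector along $\bar h-\langle\bar h,s\rangle s$, and put $h=t(s'-s)$. The two sides of the admissibility inequality are then $(1-\beta)t$ and $O(t^2)$. Fix $t\in(0,1/2)$ so small that all these pairs are admissible and $\omega=\arctan(t/(1-t))<\alpha$. We call these pairs *turning*. For them, $s+h$ has norm $\sqrt{(1-t)^2+t^2}<1$, and its angle to $\bar h$ is smaller by $\omega$. Both families of pairs are compact.

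*The sequence.* Replacing $\bar h$ by $-\bar h$ if necessary, assume $\angle(s(x^0),\bar h)\le\pi/2$. Take turning steps while the angle exceeds $\alpha$, and contracting steps afterward. In a sufficiently small ball around $x^*$, of radius at most $\eta$, the vector $s$ stays nonzero and the following hold:

- a turning step lowers the angle by at least $\omega/2$ and multiplies $r$ by at most a constant below $1$;
- a contracting step keeps the angle at most $\alpha$ and multiplies $r$ by at most a constant below $\min\{1,\rho+\eta\}$.

The steps from $x^k$ onward therefore have total length $O(|s(x^k)|)$. For $x^0$ close enough to $x^*$, the sequence stays in the ball and converges to a point $\bar x$ with $s(\bar x)=0$. There are only finitely many turning steps, so the stated rate follows. □

**Remark 3.** For monotone methods, that is, for $\beta=0$, the threshold is $\gamma=2$. The inequality $\gamma>2$ says that in every nonzero direction of $K$, the weighted negative curvatures cancel more than half of the weighted positive ones. It persists at nearby substationary points and under small $C^2$ perturbations of $F$. Part (b) shows that $\rho$ is sharp. It is an existence statement, since the construction uses derivatives at $x^*$.

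## 6. Multiobjective optimization problems with sign constraints

An active constraint removes the local obstruction. Write $x=(y,\tau)$ with $\tau\in\mathbb R^l$, $l\ge1$, and consider
$$\operatorname{Min}\ F(y,\tau),\qquad\tau\geqq0. \tag{SMOP}$$

**Theorem 6.1.** *Let $F$ be twice continuously differentiable near $x^*=(y^*,0)$. Assume that $y^*$ is nondegenerate for $F(\cdot,0)$, with weights $\lambda$, and that all entries of $\lambda^T\partial_\tau F(x^*)$ are positive. Let $\beta\in[0,1)$ and $\eta\in(0,1)$. Then, from every $(y^0,0)$ sufficiently close to $x^*$, there is a feasible $\beta$-descent sequence that converges to a substationary point $\bar x$ of (SMOP) with*
$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le\eta.$$
*All its nonzero steps are joint decreasing directions.*

**Proof.** We use the notation of Section 5 for $F(\cdot,0)$. By the assumption on the multipliers, a point $(y,0)$ near $x^*$ is substationary exactly when $s(y)=0$. Only the first coordinate of $\tau$ will move, so we treat $\tau$ as a scalar. We scale it so that $c=\partial_\tau F(x^*)$ satisfies $\lambda^Tc=1$. Fix an integer
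$$M\ge\max_{h\in K,\ |h|=1}\Gamma(h)/(1-\beta).$$

We describe a cycle of $M$ steps from $(y_0,\tau_0)=(y_0,0)$, where $r=|s(y_0)|>0$. Put
$$h=-\frac{s(y_0)}M,\qquad\pi_k=\Big(\frac{M-1}2-k\Big)\frac{r^2}{M^2}\qquad(k=0,\dots,M-1).$$
The numbers $\pi_k$ have nonnegative partial sums and total zero. At step $k$, define $p$ by (11), with $\sigma$ determined by
$$\lambda(y_k)^T(p+\pi_kc)=-\langle s(y_k),h\rangle.$$
Lemma 5.1(iii) gives $z$ with $\partial_yF(y_k,0)(h+z)=-p-\pi_kc$. We take the feasible step $d=(h+z,\pi_k)$.

We show by induction that $s(y_k)=(1-k/M)s(y_0)+o(r)$. If this holds for $k$, then
$$\lambda(y_k)^Tp=\frac{(M+1)r^2}{2M^2}+o(r^2),\qquad\frac{\Gamma(h)}{2(1-\beta)}\le\frac{Mr^2}{2M^2}.$$
Hence $\sigma/r^2$ lies between two positive constants, and $z=o(r)$. This gives the formula for $k+1$.

Since $\tau_k$ and $\pi_k$ are $O(r^2)$, we have $JF(y_k,\tau_k)d=-p+o(r^2)<0$. The second-order term of $F_j$ along $d$ is $\frac12h^TH_jh+o(r^2)$, so (12) holds as before.

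At the end of the cycle, $\tau_M=0$ and $s(y_M)=o(r)$. In a small enough neighborhood of $x^*$, each cycle thus has length $O(r)$ and multiplies $r$ by at most $\eta^M$. Repeating the cycle, and stopping if $r=0$, proves the theorem. □

**Remark 4.** A sequence that converges to $x^*$ and eventually stays in the face $\tau=0$ is subject to Theorem 5.2(a). When $\rho>0$, a method can therefore lose speed by identifying the active constraints and keeping them active.

## 7. Linearly constrained convex multiobjective optimization problems

For convex problems, the choice of directions can bring a large gain. Let $\mathcal F=\mathcal P=\{x\in\mathbb R^n:Ax=b,\ x\geqq0\}$ be nonempty and bounded, and let $F$ be convex. Put
$$u(x)=\max_{y\in\mathcal P}\min_j\big(F_j(x)-F_j(y)\big),\qquad V=\max_j\Big(\max_{\mathcal P}F_j-\min_{\mathcal P}F_j\Big).$$
The merit function $u$ vanishes exactly at the weakly Pareto efficient points, see Tanabe et al. (2024).

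The following rule adapts the center of gravity method of Levin (1965) and Newman (1965). For one objective, combinations of cutting planes with line searches appear in Bubeck and Lee (2016). Volumes and centroids are taken in the affine hull of $\mathcal P$.

**Algorithm 7.1** (Centroid rule).

- **[Step 1]** Choose $x^0\in\mathcal P$ and $\varepsilon>0$. Set $Q_{-1}=\mathcal P$, $c^{-1}=x^0$ and $k=0$.
- **[Step 2]** Let $Q_k=\{y\in Q_{k-1}:JF(x^k)(y-x^k)<-\varepsilon\mathbf e\}$. If $Q_k=\emptyset$, STOP. If $c^{k-1}\in Q_k$, keep the target $c^k=c^{k-1}$; otherwise let $c^k$ be the centroid of $Q_k$. Put $v^k=c^k-x^k$.
- **[Step 3]** Choose $t_k$ by one of two rules: (E) the largest $t\in(0,1]$ with $JF(x^k+tv^k)v^k\leqq0$, or (A) the Armijo rule of Algorithm 3.1.
- **[Step 4]** Set $x^{k+1}=x^k+t_kv^k$, increase $k$ and return to Step 2.

A nonempty $Q_k$ is convex and relatively open in $\mathcal P$, so it contains its centroid. Hence $v^k$ is a feasible joint decreasing direction, and both rules decrease all objectives. With rule (A) the method is an instance of Algorithm 3.1, with an earlier stopping test.

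**Theorem 7.1.** *Let $F$ be convex and continuously differentiable, let $0<\varepsilon<V$, and put $B=1+2.2\,n\log(V/\varepsilon)$.*

*(a) With rule (E), Algorithm 7.1 reaches $u(x^k)\le2\varepsilon$ within $B$ iterations.*

*(b) Assume also that the gradients are $L$-Lipschitz on $\mathcal P$. Put $\Lambda=L(\operatorname{diam}\mathcal P)^2$ and $R=(V+\Lambda)/\varepsilon$. With rule (A), the algorithm reaches $u(x^k)\le2\varepsilon$ within*
$$B\left[1+m\Big(1+\frac{\log R}{\log(1/\beta)}\Big)\Big(3+\log_2\frac R{1-\beta}\Big)\right]$$
*iterations.*

**Proof.** Suppose that $u(x^k)>2\varepsilon$, with the maximum attained at $y^*$. For $y\in\mathcal P$, the point $z=y^*+(\varepsilon/V)(y-y^*)$ satisfies
$$F(z)\leqq F(y^*)+\varepsilon\mathbf e<F(x^l)-\varepsilon\mathbf e\qquad(l\le k).$$
By convexity, $z\in Q_k$. So the algorithm does not stop at $x^k$, and $\operatorname{vol}Q_k\ge(\varepsilon/V)^n\operatorname{vol}\mathcal P$.

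When the target changes, the old target lies outside the new convex set and can be separated from it. By the theorem of Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Since $1/\log(e/(e-1))<2.2$, at most $B$ targets are used while $u>2\varepsilon$.

(a) After a step of type (E), either $x^{k+1}=c^k$, or $\nabla F_j(x^{k+1})^Tv^k=0$ for some $j$. In both cases $c^k\notin Q_{k+1}$, so each target is used once.

(b) Fix a target $c$, first used at the iterate $x$. The iterates that use it have the form $x+\tau(c-x)$ with $\tau\in[0,1)$. The functions
$$a_j(\tau)=-\nabla F_j(x+\tau(c-x))^T(c-x)$$
are nonincreasing and $\Lambda$-Lipschitz on $[0,1]$. Their integrals are at most $V$, so $a_j\le V+\Lambda$. At every iterate that uses $c$, all $a_j(\tau)$ exceed $\varepsilon$.

A step with $t_k=1$ is the last one for this target. Any other step goes from $\tau$ to some $\tau+h$, after the trial point $\tau+2h$ was rejected. Thus $a_j(\tau+2h)<\beta a_j(\tau)$ for some $j$. In particular,
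$$2h\Lambda>(1-\beta)\varepsilon. \tag{13}$$
Give this step the label $(j,l)$, where $l\ge0$ is the integer with $\varepsilon\beta^{-l}\le a_j(\tau)<\varepsilon\beta^{-l-1}$. There are at most $m(1+\log R/\log(1/\beta))$ labels.

Let $\bar\tau$ be the last point of $[0,1]$ at which $a_j\ge\varepsilon\beta^{-l}$. A step with label $(j,l)$ satisfies $\tau\le\bar\tau<\tau+2h$. It therefore halves $\bar\tau-\tau$ at least, or makes it negative. Unless it is the last step with this label, we also have $\bar\tau-\tau\ge h$, and $h>(1-\beta)/(2R)$ by (13). Each label hence occurs at most $3+\log_2(R/(1-\beta))$ times, which proves the bound. □

**Remark 5.** Theorem 7.1 counts iterations, and does not include the cost of computing centroids. The bound in (a) involves neither $m$ nor a Lipschitz constant.

## 8. Examples

The first example shows that some selection rule is needed even for convergence.

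**Example 1.** Let $F(x)=(x_1^2+x_2^2,\ (x_1-1)^2+x_2^2)^T$ on $\mathbb R^2$, and let $\beta\in(0,1)$. At $x=(2,y)$ with $y\ne0$, the vector $q=(0,-1/(2y))^T$ satisfies $JF(x)q=-\mathbf e$. It gives the only vertex of the optimal set of (LP).

Along $q$, the Armijo test reads $t\le4(1-\beta)y^2$. For $|y|\le1/4$, the accepted stepsize thus satisfies $1-\beta<t/(2y^2)\le2(1-\beta)$. The next iterate is $(2,\tilde y)$ with $\tilde y=y-t/(2y)$, and
$$|\tilde y|\le\max\{\beta,|1-2\beta|\}\,|y|.$$
If the initial value $y\in(0,1/4)$ is transcendental, so are all later values, and none of them is zero. The iterates then converge to $(2,0)$. This point is not substationary, because $(-1,0)^T$ is a joint decreasing direction there.

Theorem 4.2 of Grad et al. (2026), which states that all accumulation points are substationary, therefore needs an additional hypothesis on the selected directions. Its proof uses their boundedness, which fails here.

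The second example shows that the local obstruction occurs for very simple data.

**Example 2.** For $a>3$, let
$$F_1(x)=(1-a)x_1^2+x_2,\qquad F_2(x)=(1+a)x_1^2-x_2.$$
The substationary points form the line $x_1=0$. They are Pareto efficient and nondegenerate, with $\lambda=(\frac12,\frac12)$ and $\gamma=(1+a)/2$.

Here the bound of Theorem 5.2(a) holds globally. For a step $d$, put $p=-JF(x)d$. Conditions (2) and (3) give $p_1\ge0$ and $(1-\beta)p_2\ge(1+a)d_1^2$, while $p_1+p_2=-4x_1d_1$. Hence
$$|x_1+d_1|\ge\Big(1-\frac{4(1-\beta)}{1+a}\Big)|x_1|.$$

For $a=39$, no step of a monotone descent sequence reduces the distance to the Pareto set by more than ten percent. In general, halving that distance takes at least $(1+a)/8$ steps, which is exponential in the bit length of an integer $a$. Yet the Pareto efficient point $(0,x_2-ax_1^2)$ improves both objectives by $x_1^2$. It cannot be reached in one step, because $F_1$ initially increases along the segment leading to it.

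## 9. Conclusions and further research

For nonconvex problems in at least three variables, no selection of joint decreasing directions improves on the worst-case order of steepest descent, however many derivatives are Lipschitz. We proved this for monotone methods with at least two objectives, and for arbitrary positive stepsizes with at least six. Near a nondegenerate unconstrained solution, the single number $\gamma$ determines the best linear factor for each Armijo parameter. For convex problems on polytopes, the same freedom of selection gives iteration bounds that are polylogarithmic in the accuracy.

Our results do not determine $N(\varepsilon)$ for $2\le m\le5$, nor the global complexity in two variables. It also remains to find implementable rules that attain the local factors of Theorems 5.2(b) and 6.1, and a rule with the guarantee of Theorem 7.1 that solves only one linear programming problem per iteration.
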